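\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cG}{\mathcal G}
\newcommand{\Pl}{\mathcal P_\lambda}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cs}{\mathrm{cs}}
\newcommand{\ds}{\mathrm{ds}}
\newcommand{\full}{\mathrm{full}}
\newcommand{\hf}{\widehat f}
\newcommand{\ve}{\varepsilon}

\title{A Short Proof of Bootstrap Consistency\\ under Data Integration}
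\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shang, Sang and Jin studied a multiplier bootstrap for kernel ridge regression
fitted to combined target and source samples. Their main theorem states that the
squared $L_2$ error and its bootstrap version have the same normal limit. We give
a short, self-contained proof of the covariate shift part of this theorem, using
the variance of an independent sum and Lindeberg's replacement method. The entropy
and exponential moment conditions become unnecessary, and pointwise consistency
follows from the same argument. The distribution shift part is false as stated: in
an example satisfying all its hypotheses, the coverage of bootstrap confidence
balls tends to zero. We prove a corrected version, in which both stages of the
estimator are reweighted and every mean function is undersmoothed.
\end{abstract}

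\noindent\textit{MSC:} Primary 62G20; secondary 62G09.\\
\textit{Keywords:} multiplier bootstrap, kernel ridge regression, data
integration, quadratic forms.

\section{Introduction}

When a population of interest supplies few observations, one would like to borrow
data from other populations and still report valid confidence sets. Shang, Sang and
Jin \cite{SSJ} proposed doing this with kernel ridge regression and a multiplier
bootstrap. If the populations share a mean function (covariate shift), they pool the
samples. Otherwise (distribution shift), they first estimate and subtract the
differences between the means. Their main result \cite[Theorem 4.4]{SSJ} asserts
global bootstrap consistency in each setting, and \cite[Theorem 4.3]{SSJ} is its
pointwise companion.

The proof in \cite{SSJ}, which is the only one we know, follows the functional
Bahadur approach of Shang and Cheng \cite{SC}. It linearizes the estimator by an
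exponential inequality in Hilbert space, chaining and a fixed point argument. It
then invokes de Jong's central limit theorem \cite{dJ}, for which it must bound
three families of fourth-order sums, the largest error and the fluctuation of a
random variance. The closest other results are those of Singh and Vijaykumar
\cite{SV} and, under covariate shift, Hou and Xia \cite{HX}. They treat a different
bootstrap, which is Gaussian given the data, by Gaussian approximation in Hilbert
space. They obtain finite-sample error bounds, which we do not attempt.

Our argument runs as follows. The estimator solves a linear equation, and second
moments suffice to replace its operator by the identity. Given the covariates, the
squared error is then a quadratic form in the standardized errors. Given the data,
the squared bootstrap error is a quadratic form in the multipliers. Both
coefficient matrices are Gram matrices, so their spectra are those of two empirical
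covariance operators. These operators have the same mean, and one variance
calculation shows that both are close to it in Hilbert--Schmidt norm. This gives
both normal limits, and the agreement of their scales, at once.

The individual tools are known. The operator treatment of ridge regression comes
from \cite{CD,SZ}, and is used for a Bahadur representation in \cite{SV}.
Conditioning on the design is familiar from series regression \cite{BCCK}, and gives
pointwise normality of ridge regression in \cite{TZ}. The normal limit for quadratic
forms that we need is classical \cite{Ro,dJ,GT}. We include its short proof by
Lindeberg's method \cite{Li}, in the form used for polynomials in \cite{MOO}. Pouzo
\cite{Po} applied that method to the bootstrap of quadratic forms of growing
dimension.

The paper makes three contributions. First, it proves the covariate shift part of
\cite[Theorem 4.4]{SSJ} in full and under weaker hypotheses, with no empirical
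process theory and no external limit theorem for quadratic forms. Second, it shows
that the distribution shift part is false, as are the corresponding pointwise
statement and the rate in \cite[Theorem 4.2]{SSJ}. Third, it uses the same argument
to find the correct limits under distribution shift and a bootstrap that reproduces
them.

Section~\ref{sec:methods} defines the procedures, and Section~\ref{sec:rkhs} gives
the assumptions. Section~\ref{sec:asymp} contains the results and the
counterexample. Section~\ref{sec:concl} concludes, and the proofs are in
Section~\ref{sec:proofs}.

\section{Estimators and bootstrap procedures under data integration}
\label{sec:methods}

Population $0$ is the target and populations $1,\dots,M$ are the sources, with $M$
fixed. In population $m$ we have $Y^{(m)}=f_m(X^{(m)})+e^{(m)}$ and
$\E(e^{(m)}\mid X^{(m)})=0$. The functions $f_m$ belong to a reproducing kernel
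Hilbert space (RKHS) $\cH$. We draw $n_m$ observations from population $m$, all
independently, and put $n=\sum_m n_m$ and $\pi_m=n_m/n$. Observation $(X_i,Y_i)$ has
error $e_i$ and comes from population $m(i)$.

The multipliers $\omega_i$ are i.i.d., positive, bounded and independent of the
data, with mean and variance one. Omitting a superscript $\omega$ means that all
weights are set to one.

\subsection{Covariate shift}
Here $f_m=f_0$ for every $m$, and the estimator is the pooled fit
\begin{equation}\label{eq:krr}
\hf^{\cs,\omega}=\operatorname*{argmin}_{f\in\cH}
\Big\{\frac1n\sum_i\omega_i\big(Y_i-f(X_i)\big)^2+\lambda\|f\|_\cH^2\Big\}.
\end{equation}

\subsection{Distribution shift}
Here the $f_m\in\cH$ are arbitrary. There are two independent data sets of the above
form, indexed by $\cI_1$ and $\cI_2$.
\begin{description}
\item[Step 1.] For each $m$, compute the ridge fit $\hf_m$ from the $n_m$
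observations of population $m$ in $\cI_1$, using the same $\lambda$.
\item[Step 2.] Apply \eqref{eq:krr} to $\cI_2$, with responses
$Y_i-(\hf_{m(i)}-\hf_0)(X_i)$.
\end{description}
Without weights this gives $\hf^{\ds}$. The bootstrap estimator $\hf^{\ds,\omega}$ of
\cite{SSJ} uses multipliers in Step 2 only. We write $\hf^{\full,\omega}$ for the
version with multipliers in both steps. Refitting every stage is a standard
bootstrap device; see, for example, \cite{WSL}.

\subsection{Local and global bootstrap inference}
Let $V_m(f,g)=\E f(X^{(m)})g(X^{(m)})$ and $V=\sum_m\pi_mV_m$, and abbreviate
$V(f,f)$ to $V(f)$. Write $\Pr_*$ for probability given the data. An interval for
$f_0(x)$ is obtained by using the $\Pr_*$-quantiles of $(\hf^\omega-\hf)(x)$ in place
of the quantiles of $(\hf-f_0)(x)$. A confidence ball is obtained in the same way
from $V(\hf^\omega-\hf)$ and $V(\hf-f_0)$. As in \cite[Theorem 4.4]{SSJ}, our global
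statements concern the norm $V^{1/2}$.

\section{Assumptions and the RKHS setting}\label{sec:rkhs}

The following assumptions of \cite{SSJ} are in force throughout.

\begin{assumption}\label{A1}
For some $b\ge1$, we have $b^{-1}V_0(f)\le V_m(f)\le bV_0(f)$ for all $m$ and
$f\in\cH$.
\end{assumption}
\begin{assumption}\label{A2}
The space $\cH$ has a uniformly bounded basis $(\varphi_\nu)_{\nu\ge1}$ with
$V_0(\varphi_\nu,\varphi_\mu)=\mathbf 1_{\nu=\mu}$ and
$\langle\varphi_\nu,\varphi_\mu\rangle_\cH=\rho_\nu\mathbf 1_{\nu=\mu}$, where
$0<\rho_1\le\rho_2\le\cdots$.
\end{assumption}
\begin{assumption}\label{A3}
For some $C$, almost surely $C^{-1}\le\E(e_i^2\mid X_i)\le C$ and
$\E(e_i^4\mid X_i)\le C$.
\end{assumption}

Put
\[
D=\sum_{\nu\ge1}(1+\lambda\rho_\nu)^{-1},\qquad \delta_n=\sqrt{D/n}+\sqrt\lambda .
\]
The effective dimension $D$ is denoted by $h^{-1}$ in \cite{SSJ}. As in that paper,
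$D$ is finite and limits are taken with $n\to\infty$ and $\lambda\to0$, so that
$D\to\infty$. Constants implied by $\lesssim$ and $\asymp$ do not depend on $\lambda$
or the sample sizes.

Give $\cH$ the inner product
$\langle f,g\rangle=V(f,g)+\lambda\langle f,g\rangle_\cH$, with norm $\|\cdot\|$ and
reproducing kernel $K$. Thus $f(x)=\langle f,K_x\rangle$, and we write $K_i=K_{X_i}$.
Stochastic orders of $\cH$-valued variables refer to this norm. For
$f=\sum c_\nu\varphi_\nu$, the Cauchy--Schwarz inequality gives
$f(x)^2\lesssim D\sum c_\nu^2(1+\lambda\rho_\nu)\lesssim D\|f\|^2$. Hence
\begin{equation}\label{eq:K}
\sup_x\|K_x\|^2\lesssim D .
\end{equation}
Let $v\otimes v$ be the operator $f\mapsto\langle v,f\rangle v$, whose
Hilbert--Schmidt norm is $\|v\|^2$. Define
\[
T_m=\E\,K_{X^{(m)}}\otimes K_{X^{(m)}},\qquad T=\sum_m\pi_mT_m,\qquad \Pl=I-T .
\]
These operators represent the forms $V_m$, $V$ and
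$\lambda\langle\cdot,\cdot\rangle_\cH$. In particular $T$ and $\Pl$ lie between $0$
and $I$, and
\begin{equation}\label{eq:P}
\|\Pl f\|^2\le\langle\Pl f,f\rangle=\lambda\|f\|_\cH^2 .
\end{equation}
On $\cH_k=\operatorname{span}(\varphi_1,\dots,\varphi_k)$ the right side is at most
$b\lambda\rho_k\|f\|^2$. So for fixed $k$, uniformly over unit vectors $f\in\cH_k$,
\begin{equation}\label{eq:low}
\|f-T^{1/2}f\|\le\|\Pl f\|\to0,\qquad V(f)\to1 .
\end{equation}

\section{Asymptotic analysis}\label{sec:asymp}

\subsection{Convergence rate and linear representation}

Let $S^\omega=n^{-1}\sum_i\omega_ie_iK_i$. Under distribution shift the sum runs over
$\cI_2$.

\begin{theorem}\label{thm:lin}
Under covariate shift, suppose that $D^2=o(n)$. With random or unit weights,
\[
\hf^{\cs,\omega}-f_0=S^\omega-\Pl f_0+O_\Pr\big(\delta_n\sqrt{D/n}\big),
\qquad \|\hf^{\cs,\omega}-f_0\|=O_\Pr(\delta_n).
\]
\end{theorem}

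\subsection{Bootstrap consistency}

For a centered random element $W$ of $\cH$ with an independent copy $W'$, set
\[
\sigma_W^2=\E V(W),\qquad \zeta_W^2=2\,\E V(W,W')^2,\qquad \tau_W^2(x)=\E W(x)^2 .
\]
We write
\[
\Delta\sim_V W\ \text{ if }\ \frac{V(\Delta)-\sigma_W^2}{\zeta_W}\Rightarrow N(0,1),
\qquad
\Delta\sim_x W\ \text{ if }\ \frac{\Delta(x)}{\tau_W(x)}\Rightarrow N(0,1).
\]
If $\Delta$ involves multipliers, the arrow means that the $\Pr_*$-distribution
function converges in probability, at each point, to the standard normal
distribution function $\Phi$. Both relations are unchanged when $\Delta$ and $W$ are
multiplied by the same positive number.

\begin{theorem}[Covariate shift]\label{thm:cs}
Suppose that $D\delta_n\to0$.
\begin{enumerate}
\item[(1)] If $nV(\Pl f_0)\to0$, then for every $u\in\mathbb R$,
\[
\Pr_*\big(V(\hf^{\cs,\omega}-\hf^{\cs})\le\sigma_S^2+u\zeta_S\big)
\overset{\Pr}{\to}\Phi(u),\qquad
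\Pr\big(V(\hf^{\cs}-f_0)\le\sigma_S^2+u\zeta_S\big)\to\Phi(u).
\]
\item[(2)] If $n\tau_S^2(x)\gtrsim1$ and $(\Pl f_0)(x)=o(\tau_S(x))$, then
$\hf^{\cs,\omega}-\hf^{\cs}\sim_xS$ and $\hf^{\cs}-f_0\sim_xS$.
\end{enumerate}
\end{theorem}

In each part the two limits have the same centering and scale. The bootstrap balls
and intervals therefore have asymptotically nominal coverage.

\begin{remark}[Comparison with the original statements]\label{rem:compare}
Let $a_\lambda=\int_0^1\sqrt{\log(1+N(t))}\,dt$, where $N(t)$ is the $t$-covering
number in supremum norm of $\{f:\|f\|\le cD^{-1/2}\}$, for a certain constant $c$.
Theorem 4.4 of \cite{SSJ} assumes $\E\exp(\kappa|e^{(m)}|^2)<\infty$ for some
$\kappa>1$, together with
\begin{equation}\label{eq:H1}
a_\lambda D=o(\sqrt n),\quad D^2+D\log^2n=o(n),\quad
a_\lambda D\delta_n\to0,\quad nV(\Pl f_0)\to0 .
\end{equation}
It asserts the two limits in Theorem~\ref{thm:cs}(1), the first with some
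data-dependent $(\sigma_n^2,\zeta_n)$ and the second with some nonrandom
$(\sigma^2,\zeta)$, such that
\begin{equation}\label{eq:match}
\sigma_n^2/\sigma^2\overset{\Pr}{\to}1,\qquad\zeta_n^2/\zeta^2\overset{\Pr}{\to}1 .
\end{equation}
Since $a_\lambda\ge\sqrt{\log2}$, Theorem~\ref{thm:cs}(1) contains the covariate shift
part of that theorem. For the same reason Theorem~\ref{thm:lin} contains
\cite[Theorem 4.1]{SSJ}.

The pointwise result \cite[Theorem 4.3]{SSJ} assumes $a_\lambda D\delta_n\to0$ and
$(\Pl f_0)(x)=o(\sqrt{D/n})$. Its proof also uses $\tau_S^2(x)\gtrsim D/n$, which is
not listed as a hypothesis. These conditions imply those of
Theorem~\ref{thm:cs}(2). Some lower bound on the variance is needed, because every
function in $\cH$ could vanish at $x$.
\end{remark}

Under distribution shift, \cite{SSJ} asserts the same conclusions for $\hf^{\ds}$ and
$\hf^{\ds,\omega}$, with the additional conditions
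\begin{equation}\label{eq:H2}
\delta_{n_m}=O(1),\quad a_\lambda D=o(\sqrt{n_m}),\quad
a_\lambda D\delta_{n_m}=O\big(\sqrt{n_m/n}\big),\qquad 0\le m\le M .
\end{equation}
The last of these gives $D^3/n_m\lesssim\sqrt{D^3/n}$. Thus \eqref{eq:H1} and
\eqref{eq:H2} imply $D\delta_{n_m}\to0$ for every $m$.

To describe the actual limits, let $J_m=(T_m+\Pl)^{-1}$. By Assumption~\ref{A1}, both
$J_m$ and $T_m$ have operator norm at most $b^2$. Put
$S_m^\omega=n_m^{-1}\sum_{i\in\cI_1,\,m(i)=m}\omega_ie_iJ_mK_i$ and
\[
\widetilde S^\omega=S^\omega+\sum_{m\ge1}\pi_mT_m(S_0^\omega-S_m^\omega),\qquad
B=\Pl f_0+\sum_{m\ge1}\pi_mT_m(J_0\Pl f_0-J_m\Pl f_m).
\]

\begin{theorem}[Distribution shift]\label{thm:ds}
Suppose that $D\delta_{n_m}\to0$ for $0\le m\le M$.
\begin{enumerate}
\item[(1)] We have $\hf^{\ds,\omega}-\hf^{\ds}\sim_VS$. If $n\tau_S^2(x)\gtrsim1$, then
also $\hf^{\ds,\omega}-\hf^{\ds}\sim_xS$.
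\item[(2)] If $n_0V(\Pl f_m)\to0$ for $0\le m\le M$, then
$\hf^{\full,\omega}-\hf^{\ds}\sim_V\widetilde S$ and $\hf^{\ds}-f_0\sim_V\widetilde S$.
\item[(3)] If $n_0\tau_{\widetilde S}^2(x)\gtrsim1$ and
$B(x)=o(\tau_{\widetilde S}(x))$, then
$\hf^{\full,\omega}-\hf^{\ds}\sim_x\widetilde S$ and $\hf^{\ds}-f_0\sim_x\widetilde S$.
\end{enumerate}
\end{theorem}

Part (1) is the conditional limit asserted in \cite{SSJ}. The sampling error,
however, follows $\widetilde S$, which includes the noise of Step 1. That noise
cancels in $\hf^{\ds,\omega}-\hf^{\ds}$, so the original bootstrap misses it. Parts (2)
and (3) show that reweighting both steps restores consistency. Their bias conditions,
unlike those of \cite{SSJ}, involve the source means, since these enter $B$.

\subsection{A counterexample}

\begin{example}\label{ex}
Let $M=1$. In both populations let $X$ be uniform on $[0,1]$ and let $Y=\pm1$ be an
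independent fair sign, so that $f_0=f_1=0$. Let $\cH$ be the periodic Sobolev space
with $\|f\|_\cH^2=\int f^2+\int(f'')^2$. Assumptions \ref{A1}--\ref{A3} hold with the
trigonometric basis, frequency $j$ having $\rho=1+(2\pi j)^4$. Take
\[
\lambda=n^{-4/5},\qquad \gamma=n_1/n_0\in[1,\log n].
\]
For fixed $k\ge1$, comparison with an integral gives
$q_k:=\sum_\nu(1+\lambda\rho_\nu)^{-k}\asymp n^{1/5}$. So $D\asymp n^{1/5}$,
$\delta_n\asymp D^{-2}$ and $\delta_{n_m}\lesssim D^{-2}\sqrt{\log n}$.

\emph{The hypotheses of \cite{SSJ} hold.} If $\|f\|\le cD^{-1/2}$, then
$\|f\|_\cH\lesssim D^{3/2}$, so $f$ is bounded by $r$ and $r$-Lipschitz for some
$r\asymp D^{3/2}$. For this class $\log N(t)\lesssim r/t$ when $t\le r$
\cite[Theorem 2.7.1]{VW}. Hence $a_\lambda\lesssim D^{3/4}$ and
$a_\lambda D\delta_{n_m}\lesssim D^{-1/4}\sqrt{\log n}$. Since $n_m\gtrsim n/\log n$,
conditions \eqref{eq:H1} and \eqref{eq:H2} follow. The errors are bounded and all
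bias terms vanish.

\emph{The conclusions fail.} Here $T_m=T$, $J_m=I$ and
$T\varphi_\nu=(1+\lambda\rho_\nu)^{-1}\varphi_\nu$. The covariance operator of $S$ is
$T/n$, and that of $\widetilde S=S+\pi_1T(S_0-S_1)$ is
\[
T/n+\pi_1^2(n_0^{-1}+n_1^{-1})T^3=(T+\gamma T^3)/n .
\]
Using $\sin^2+\cos^2=1$ for the pointwise variances, we obtain
\[
\sigma_S^2=\tau_S^2(x)=q_2/n,\qquad
\sigma_{\widetilde S}^2=\tau_{\widetilde S}^2(x)=(q_2+\gamma q_4)/n .
\]
For both $S$ and $\widetilde S$, the ratio $\zeta/\sigma^2$ is $O(D^{-1/2})$.
Theorem~\ref{thm:ds} therefore gives
\begin{equation}\label{eq:gap}
\frac{nV(\hf^{\ds,\omega}-\hf^{\ds})}{q_2}\overset{\Pr}{\to}1,\qquad
\frac{nV(\hf^{\ds}-f_0)}{q_2+\gamma q_4}\overset{\Pr}{\to}1 .
\end{equation}
Suppose the two limits asserted in \cite[Theorem 4.4(2)]{SSJ} hold for some choice of
centerings and scales. At $u=0$ they force, by \eqref{eq:gap},
$n\sigma_n^2/q_2\overset{\Pr}{\to}1$ and $n\sigma^2/(q_2+\gamma q_4)\to1$. This
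contradicts \eqref{eq:match}, because $\gamma\ge1$ and $q_4\asymp q_2$. Moreover,
\eqref{eq:gap} shows that the bootstrap ball of any fixed level in $(0,1)$ has
coverage tending to zero, even when $n_0=n_1$.

Theorem 4.3(2) of \cite{SSJ} also fails: it normalizes $\hf^{\ds}(x)-f_0(x)$ by
$\tau_S(x)$, whereas Theorem~\ref{thm:ds}(3) gives the scale $\tau_{\widetilde S}(x)$.
Finally, let $\gamma\to\infty$. Then $\|\hf^{\ds}-f_0\|^2\ge V(\hf^{\ds}-f_0)$, which is
of order $\gamma\delta_n^2$. This contradicts the rate $O_\Pr(\delta_n)$ of
\cite[Theorem 4.2]{SSJ}.
\end{example}

\section{Conclusions}\label{sec:concl}

Under covariate shift, global bootstrap consistency follows from
Assumptions~\ref{A1}--\ref{A3}, the rate condition $D\delta_n\to0$ and a negligible
bias. Under distribution shift the same proof applies once the first stage is
included in the linear term and in the bootstrap. The error of the target-only fit
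$\hf_0$ then remains in the final estimator, however large the sources are. This
agrees with lower bounds in other models, which show that dissimilar sources are of
limited use \cite{MFAS}.

\section{Proofs}\label{sec:proofs}

We use one moment bound repeatedly. If $Z_i$ are independent square-integrable
elements of a Hilbert space, then
\begin{equation}\label{eq:var}
\E\Big\|\sum_i(Z_i-\E Z_i)\Big\|^2\le\sum_i\E\|Z_i\|^2 ,
\end{equation}
since the cross terms vanish. This applies to numbers, to functions and to
Hilbert--Schmidt operators. Stochastic orders refer to the joint law of the data and
multipliers. If $Z=o_\Pr(1)$, Markov's inequality gives
$\Pr_*(|Z|>t)\overset{\Pr}{\to}0$ for each $t>0$, so such terms can also be dropped
from bootstrap limits.

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Let $\Gamma=n^{-1}\sum_i\omega_iK_i\otimes K_i-T$. The normal equation for
\eqref{eq:krr} is
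\[
(I+\Gamma)(\hf^{\cs,\omega}-f_0)=S^\omega-\Pl f_0 .
\]
By \eqref{eq:var} and \eqref{eq:K}, for every nonrandom $g\in\cH$,
\begin{equation}\label{eq:three}
\E\|\Gamma\|_{\HS}^2\lesssim D^2/n,\qquad
\E\|\Gamma g\|^2\lesssim(D/n)\|g\|^2,\qquad
\E\|S^\omega\|^2\lesssim D/n .
\end{equation}
Thus $\|(I+\Gamma)^{-1}\|_{\op}\le2$ with probability tending to one, and the rate
follows from \eqref{eq:P}. The remainder in the representation is
$-(I+\Gamma)^{-1}\Gamma(S^\omega-\Pl f_0)$. By \eqref{eq:three},
$\Gamma\Pl f_0=O_\Pr(\sqrt{D\lambda/n})$. Given all covariates and weights, $\Gamma$ is
fixed and the errors are independent and centered, so
\[
\E\big(\|\Gamma S^\omega\|^2\mid X,\omega\big)
\lesssim\frac1{n^2}\sum_i\omega_i\|\Gamma K_i\|^2
=\frac{\tr\{\Gamma(T+\Gamma)\Gamma\}}n
\le\frac{(1+\|\Gamma\|_{\op})\|\Gamma\|_{\HS}^2}n .
\]
Hence $\Gamma S^\omega=O_\Pr(D/n)$. The two bounds add up to $\delta_n\sqrt{D/n}$.
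\end{proof}

The next lemma is the classical limit theorem mentioned in the introduction.

\begin{lemma}\label{lem:quad}
Let $\ve_i$ be independent, with mean zero, variance one and $\E\ve_i^4\le C$. Let $A$
be a symmetric matrix with zero diagonal and $2\|A\|_{\HS}^2=1$. Then, with a constant
depending only on $C$,
\[
\big|\E\exp(\mathrm it\,\ve^{\top}\!A\ve)-e^{-t^2/2}\big|\lesssim|t|^3\|A\|_{\op}.
\]
\end{lemma}

\begin{proof}
Suppose $\xi$ and $\xi'$ are independent of $(U,F)$, share their first two moments
and have bounded third absolute moments. Taylor's formula gives
\[
\big|\E e^{\mathrm it(U+F\xi)}-\E e^{\mathrm it(U+F\xi')}\big|\lesssim|t|^3\,\E|F|^3 .
\]
Replace the $\ve_i$, one at a time, by independent standard normals $Z_i$. The form is
affine in its $i$th variable, with slope $F=2\sum_{j\ne i}a_{ij}\xi_j$, where each
$\xi_j$ is $\ve_j$ or $Z_j$. Let $\ell_i\le\|A\|_{\op}$ be the length of row $i$.
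Expanding the fourth power gives $\E F^4\lesssim\ell_i^4$, so the total error is
$O(|t|^3\sum_i\ell_i^3)$.

Let $\mu_k$ be the eigenvalues of $A$. By rotation invariance and $\tr A=0$, the
variable $Z^{\top}\!AZ$ has the law of $\sum_k\mu_k(Z_k^2-1)$. Replace each $Z_k^2-1$ by
an independent $N(0,2)$ variable. The result is standard normal, and the total error
is $O(|t|^3\sum_k|\mu_k|^3)$. Both sums of cubes are at most
$\|A\|_{\op}\|A\|_{\HS}^2$.
\end{proof}

We now treat the sampling and bootstrap limits together.

\begin{proposition}\label{prop}
Let $v_i\in\cH$ be a function of $X_i$, which may depend on $i$ and $n$. Put
\[
W=\sum_ie_iv_i,\qquad W^*=\sum_i(\omega_i-1)e_iv_i,
\]
and let $\Omega=\sum_i\E(e_i^2\,v_i\otimes v_i)$ be their common covariance operator.
Suppose that
\begin{enumerate}
\item[(a)] $\sum_i\|v_i\|^2\lesssim D$ and $\max_i\|v_i\|^2\le\eta/D$, with nonrandom
$\eta\to0$;
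\item[(b)] $\|\Omega\|_{\op}\lesssim1$, and there is $c>0$ such that, for each $k$ and
all large $n$, $\langle\Omega f,f\rangle\ge c$ for all unit vectors $f\in\cH_k$.
\end{enumerate}
Let $\Delta=W+\beta+R$ or $\Delta=W^*+\beta+R$, where $\beta$ is nonrandom and
$R=o_\Pr(D^{-1/2})$. If $V(\beta)\to0$, then $\Delta\sim_VW$. If $\tau_W(x)\gtrsim1$ and
$\beta(x)=o(\tau_W(x))$, then $\Delta\sim_xW$.
\end{proposition}

\begin{proof}
Write the leading term as $U=\sum_i\ve_is_iv_i$, and choose a conditioning
$\sigma$-field $\cG$, as follows.
\[
\begin{array}{c|ccc}
U&\cG&s_i&\ve_i\\\hline
W&\text{covariates}&\E(e_i^2\mid X_i)^{1/2}&e_i/s_i\\
W^*&\text{data}&e_i&\omega_i-1
\end{array}
\]
In both cases $s_i$ and $v_i$ are $\cG$-measurable. Given $\cG$, the $\ve_i$ satisfy the
conditions of Lemma~\ref{lem:quad}. Also $\E(s_i^2\mid X_i)=\E(e_i^2\mid X_i)$ and
$\E(s_i^4\mid X_i)\lesssim1$.

\emph{Global limit.} We have $\E\|U\|^2\lesssim D$, so $V(U,R)=o_\Pr(1)$. Moreover
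$\E V(U,\beta)^2=\langle\Omega T\beta,T\beta\rangle\lesssim V(\beta)\to0$. Therefore
$V(\Delta)=V(U)+o_\Pr(1)$.

Let $\Sigma=T^{1/2}\Omega T^{1/2}$, so that $\sigma_W^2=\tr\Sigma$ and
$\zeta_W^2=2\|\Sigma\|_{\HS}^2$. By (b) and \eqref{eq:low}, eventually
$\langle\Sigma f,f\rangle\ge c/2$ on an orthonormal basis of $\cH_k$, whence
$\|\Sigma\|_{\HS}^2\ge kc^2/4$. Thus $\|\Sigma\|_{\HS}\to\infty$, while
$\|\Sigma\|_{\op}\lesssim1$.

Put $w_i=s_iT^{1/2}v_i$. By (a), $\sum_i\E\|w_i\|^4\lesssim\eta\to0$. Let $A$ be the
Gram matrix $(\langle w_i,w_j\rangle)$ with its diagonal set to zero. Then
\[
V(U)=\sum_i\ve_i^2\|w_i\|^2+\ve^{\top}\!A\ve ,
\]
and \eqref{eq:var} gives
\begin{equation}\label{eq:key}
\sum_i\ve_i^2\|w_i\|^2=\tr\Sigma+o_\Pr(1),\qquad
\Big\|\sum_iw_i\otimes w_i-\Sigma\Big\|_{\HS}=o_\Pr(1).
\end{equation}
The Gram matrix has the same nonzero eigenvalues as $\sum_iw_i\otimes w_i$. Its
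diagonal has squared Hilbert--Schmidt norm $\sum_i\|w_i\|^4=o_\Pr(1)$. Consequently
\[
\|A\|_{\op}=O_\Pr(1),\qquad\sqrt2\,\|A\|_{\HS}=\zeta_W+o_\Pr(1),\qquad\zeta_W\to\infty .
\]
Apply Lemma~\ref{lem:quad}, given $\cG$, to $A/(\sqrt2\|A\|_{\HS})$. Its error bound
tends to zero in probability. L\'evy's continuity theorem, along subsequences on
which the convergence is almost sure, shows that $\ve^{\top}\!A\ve/\zeta_W$ is
asymptotically standard normal given $\cG$, in probability. For $U=W$, taking
expectations removes the conditioning. This proves $\Delta\sim_VW$.

\emph{Local limit.} Write $\tau=\tau_W(x)$. By \eqref{eq:K}, $R(x)=o_\Pr(1)$ and
$v_i(x)^2\lesssim\eta$. Hence $\Delta(x)=U(x)+o_\Pr(\tau)$ and
\[
\sum_i\E\,s_i^4v_i(x)^4\lesssim\eta\sum_i\E\,v_i(x)^2\lesssim\eta\tau^2=o(\tau^4).
\]
By \eqref{eq:var}, the conditional variance $\sum_is_i^2v_i(x)^2$ equals
$\tau^2(1+o_\Pr(1))$. The same display verifies Lyapunov's condition given $\cG$, in
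probability. Thus $\Delta\sim_xW$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cs}]
Since $D\delta_n\to0$, we have $D^2=o(n)$. Take $v_i=n^{-1/2}K_i$, so that
$W=\sqrt n\,S$. Condition (a) follows from \eqref{eq:K}. Condition (b) follows from
$\langle\Omega f,f\rangle\asymp V(f)$ and \eqref{eq:low}. Theorem~\ref{thm:lin}, with and
without weights, gives
\[
\sqrt n(\hf^{\cs}-f_0)=W-\sqrt n\,\Pl f_0+o_\Pr(D^{-1/2}),\qquad
\sqrt n(\hf^{\cs,\omega}-\hf^{\cs})=W^*+o_\Pr(D^{-1/2}).
\]
Proposition~\ref{prop} now gives both parts.
\end{proof}

\begin{remark}
The particular random normalizers used in \cite{SSJ} work as well. In the bootstrap
case above they are $n\sigma_n^2=\sum_i\|w_i\|^2$, $n\zeta_n=\sqrt2\|A\|_{\HS}$ and
$n\tau_n^2(x)=\sum_is_i^2v_i(x)^2$. By \eqref{eq:var} and the preceding proof,
$\sigma_n^2-\sigma_S^2$ and $\zeta_n-\zeta_S$ are $o_\Pr(\zeta_S)$. In the setting of
part (2), also $\tau_n(x)/\tau_S(x)\overset{\Pr}{\to}1$.
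\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:ds}]
\emph{Linear representation.} We allow either step to use random or unit weights. For
the equivalent inner product $V_m+\lambda\langle\cdot,\cdot\rangle_\cH$, the kernel is
$J_mK_x$ and the penalty operator is $J_m\Pl$. The proof of Theorem~\ref{thm:lin} uses
only \eqref{eq:K}, \eqref{eq:P} and Assumption~\ref{A3}, so it applies to population $m$
alone. For $r_m=\hf_m-f_m$ it gives
\begin{equation}\label{eq:stage1}
r_m=S_m^\omega-J_m\Pl f_m+o_\Pr\big((n_mD)^{-1/2}\big),\qquad\|r_m\|=o_\Pr(1/D).
\end{equation}
The responses in Step 2 are $f_0(X_i)+e_i+(r_0-r_{m(i)})(X_i)$. By linearity, the final
fit is the fit of Theorem~\ref{thm:lin} on $\cI_2$ plus $(I+\Gamma)^{-1}\widehat g$,
where
\[
\widehat g=\frac1n\sum_{i\in\cI_2}\omega_i(r_0-r_{m(i)})(X_i)K_i .
\]
Given Step 1, the mean of $\widehat g$ is $g=\sum_{m\ge1}\pi_mT_m(r_0-r_m)$. Applying
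\eqref{eq:var} and \eqref{eq:three} conditionally, we find that $\widehat g-g$ and
$\Gamma g$ are $O_\Pr(\sqrt{D/n}\,\max_m\|r_m\|)$. Since
$(I+\Gamma)^{-1}\widehat g=g+(I+\Gamma)^{-1}(\widehat g-g-\Gamma g)$, the final fit equals
\begin{equation}\label{eq:stage2}
f_0+S^\omega-\Pl f_0+g+o_\Pr\big((nD)^{-1/2}\big).
\end{equation}

\emph{Part (1).} The fits $\hf^{\ds,\omega}$ and $\hf^{\ds}$ have the same $g$. Their
difference is $S^\omega-S+o_\Pr((nD)^{-1/2})$, and Proposition~\ref{prop} applies with
$v_i=n^{-1/2}K_i$ as before.

\emph{Parts (2) and (3).} Insert \eqref{eq:stage1} in \eqref{eq:stage2}. Since
$\pi_m/\sqrt{n_m}\le n_0^{-1/2}$,
\[
\hf^{\full,\omega}-f_0=\widetilde S^\omega-B+o_\Pr\big((n_0D)^{-1/2}\big),
\]
and the same holds for $\hf^{\ds}$ with unit weights. Put $L=\sum_{m\ge1}\pi_mT_m$. Then
$\sqrt{n_0}\,\widetilde S^\omega=\sum_i\omega_ie_iv_i$, where
\[
v_i=\begin{cases}
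(\sqrt{n_0}/n)\,K_i,& i\in\cI_2,\\
n_0^{-1/2}LJ_0K_i,& i\in\cI_1,\ m(i)=0,\\
-(\sqrt{n_0}/n)\,T_mJ_mK_i,& i\in\cI_1,\ m(i)=m\ge1 .
\end{cases}
\]
We apply Proposition~\ref{prop} to these vectors. Condition (a) holds with
$\eta\asymp D^2/n_0$. For (b), Assumption~\ref{A3} gives
\[
\langle\Omega f,f\rangle\asymp\pi_0V(f)+V_0(J_0Lf)
+\pi_0\sum_{m\ge1}\pi_mV_m(J_mT_mf)\lesssim\|f\|^2 .
\]
For a unit vector $f\in\cH_k$, the identity $T_0J_0=I-\Pl J_0$ and \eqref{eq:low} give
\[
V_0(J_0Lf,f)=\langle Lf,f\rangle-\langle J_0Lf,\Pl f\rangle\ge b^{-2}(1-\pi_0)-o(1).
\]
As $V_0(f)\le b$, the Cauchy--Schwarz inequality yields
$V_0(J_0Lf)\ge b^{-5}(1-\pi_0)^2-o(1)$. Condition (b) follows, because
$\pi_0+(1-\pi_0)^2\ge3/4$.

The bias is $\beta=0$ for the bootstrap difference and $\beta=-\sqrt{n_0}B$ for the
sampling error. This proves (3). For (2), it remains to show that $n_0V(B)\to0$. For
any $f$, both $\|Tf\|^2$ and $\|T_mf\|^2$ are $O(V(f))$. The identity
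$J_m=I+J_m(T-T_m)$ then gives $V(J_mf)\lesssim V(f)$. Hence
$n_0V(B)\lesssim n_0\max_mV(\Pl f_m)\to0$.
\end{proof}

\end{document}
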